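\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{A short proof of the sharp recovery threshold of the Stochastic Ising Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stochastic Ising Block Model (SIBM), a hidden graph is drawn from the two-community stochastic block model with logarithmic degrees, and one observes $m$ independent samples of an Ising model on that graph. Ye (2020) found a sharp threshold $m^\ast$ on the number of samples from which the communities can be recovered exactly.

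We give a short, self-contained proof of Ye's theorem. One fractional moment bound places each sample within distance $n^{1-c}$ of a maximizer of the expected energy. Deleting the edges at a vertex shows that it has boundedly many mislabeled neighbors. Recovery then follows from a union bound, and the converse from a second moment and a counting identity. The proof needs no spectral estimate, local limit estimate or stochastic domination. It also raises the lower bound in the uninformative regime from a power of $\log n$ to a power of $n$, and settles the boundary case that the theorem left open.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM) hides a partition of the vertices in a random graph. Suppose that there are two equal clusters, with edge probability $a\log(n)/n$ inside them and $b\log(n)/n$ between them. Then the threshold for recovering the partition exactly from the graph lies at $\sqrt a-\sqrt b=\sqrt2$ \cite{ABH16,MNS16}; see \cite{Abb17} for a survey.

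An Ising model turns a graph into random $\pm1$ labels that tend to agree along edges. Ye \cite{Ye20} composed the two models. In the resulting Stochastic Ising Block Model (SIBM), the graph comes from the SBM but is never seen, and the partition $X$ must be recovered from $m$ Ising samples. Edges attract with strength $\beta$, and non-edges repel with strength $\alpha\log(n)/n$. The main theorem of \cite{Ye20} gives an explicit sharp threshold $m^\ast$ on $m$ when $\alpha>b\beta$, and shows that $O(\log^{1/4}n)$ samples are not enough when $\alpha<b\beta$.

The proofs in \cite{Ye20} take some thirty pages. They first locate the samples within distance $2n/\log^{1/3}n$ of $\pm X$, using a spectral norm bound for sparse random graphs \cite{FO05,LR15}. They then improve this distance by a large-deviation analysis of the flipped sets of each size and each cut value. The converse further uses a local estimate for a difference of binomials, moments conditioned on a global event, and a stochastic domination lemma.

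This paper proves the whole theorem without those steps. The only tools are moment generating functions of Bernoulli variables and the inequalities of Markov and Chebyshev. Three observations account for the saving.
\begin{enumerate}
\item A Gibbs probability is at most $1$, so it is bounded by any \emph{small power} of a ratio of Boltzmann weights. This gives the distance $n^{1-c}$ in one step, for every $\beta$ and in both regimes of $\alpha$.
\item Deleting the edges at a vertex changes the Gibbs measure by at most a factor exponential in its degree, and makes the measure independent of its neighborhood.
\item A sum of indicators is large as soon as the sum of their conditional probabilities, each given all the others, is large. Correlations between spins therefore never have to be estimated.
\end{enumerate}

{\bf Related works:}
The closest work is \cite{Ye20}, which contains the only earlier proof of the theorem that we know. From it we take the algorithm, the exponent $g$, and the use of two vertices with identical labels as the obstruction to recovery. The intermediate statements in our Proposition~\ref{prop:good}, Corollary~\ref{cor:local} and Lemma~\ref{lm:weights} also have counterparts there; the first is modeled in turn on an argument of \cite{MNS16}. Our contribution is the route to these statements and from them to the theorem. No result of \cite{Ye20} is assumed.

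Each of the three observations has a classical source. The bound $\min(1,x)\le x^t$ is familiar from Gallager's coding bound \cite{Gal65}. Removing one vertex is the basic step of the cavity method \cite{MPV87} and of leave-one-out analyses of the SBM \cite{GMZZ17,AFWZ20}. The identity behind the third observation underlies the Stein--Chen method \cite{Che75} and is a discrete form of the Georgii--Nguyen--Zessin formula; see \cite{DV18}.

Among neighboring works, \cite{ZYH21} studies an Ising sample as an estimator for the SBM. The papers \cite{BRS19,LS20} treat recovery in a block Ising model with deterministic couplings. The paper \cite{BJS26} describes the magnetization of an Ising model on the SBM whose couplings are scaled down by the degree.

{\bf Organization of the paper:}
Section~\ref{sect:setup} states the results and Section~\ref{sect:sketch} outlines the argument. The proof of the main theorem occupies Sections~\ref{sect:close}--\ref{sect:converse}, and Section~\ref{sect:future} lists open questions. The two appendices contain complements that the main theorem does not use.

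\section{Problem setup and main results}\label{sect:setup}

Fix constants $a>b>0$ and $\alpha,\beta>0$. For even $n$, put
\[
p:=\frac{a\log n}{n},\qquad q:=\frac{b\log n}{n},\qquad
\gamma:=\frac{\alpha\log n}{n},\qquad \beta_n:=\beta+\gamma .
\]

\begin{definition}[SIBM \cite{Ye20}]
Let $X$ be uniform among the vectors in $\{\pm1\}^n$ with sum zero. Given $X$, form a graph $G$ on $[n]$ by joining each pair $\{i,j\}$ independently, with probability $p$ if $X_i=X_j$ and with probability $q$ otherwise. Let $A$ be its adjacency matrix. For $s\in\{\pm1\}^n$ define
\[
H_G(s):=\beta\sum_{\{i,j\}\in E(G)}s_is_j-\gamma\sum_{\{i,j\}\notin E(G)}s_is_j
=\sum_{i<j}(\beta_nA_{ij}-\gamma)s_is_j ,
\]
and let $\mu_G(s):=e^{H_G(s)}/Z_G$, where $Z_G:=\sum_s e^{H_G(s)}$. Given $(X,G)$, the samples $\sigma^{(1)},\dots,\sigma^{(m)}$ are independent with law $\mu_G$.
\end{definition}

\begin{definition}[Exact recovery]
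A recovery algorithm sees only the samples and returns a vector $\hat X$. Its success probability is $P(\hat X=\pm X)$. Exact recovery is solvable if this probability tends to $1$ as $n\to\infty$ for some algorithm.
\end{definition}

\begin{theorem}\label{thm:main}
Assume $\sqrt a-\sqrt b>\sqrt2$, and set
\[
\beta^\ast:=\frac12\log\frac{a+b-2-\sqrt{(a+b-2)^2-4ab}}{2b},
\qquad m^\ast:=2\Big\lfloor\frac{\beta^\ast}{\beta}\Big\rfloor+1 .
\]
{\bf Case (i), $\alpha>b\beta$.} Let $m$ be fixed. For $m\ge m^\ast$, an algorithm that does not know $a,b,\alpha,\beta$ solves exact recovery in $O(n)$ time. Every algorithm has success probability $o(1)$ if $\beta^\ast/\beta\notin\mathbb Z$ and $m<m^\ast$, or if $\beta^\ast/\beta\in\mathbb Z$ and $m<m^\ast-2$.

\noindent
{\bf Case (ii), $\alpha<b\beta$.} There is a constant $c>0$ such that every algorithm has success probability $o(1)$ whenever $m=o(n^c)$. In particular, this holds for $m=O(\log^{1/4}n)$.
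\end{theorem}

This is Theorem~1 of \cite{Ye20} with a stronger Case~(ii); the original asserts non-solvability for $m=O(\log^{1/4}n)$. As in \cite{Ye20}, we prove Case~(i) in the following form.

\begin{theorem}[Theorem 2 of \cite{Ye20}]\label{thm:k}
Assume $\sqrt a-\sqrt b>\sqrt2$ and $\alpha>b\beta$. Fix $m\ge1$ and let $k:=\lfloor\frac{m+1}2\rfloor$. If $k\beta>\beta^\ast$, a parameter-free algorithm solves exact recovery in $O(n)$ time. If $k\beta<\beta^\ast$, every algorithm has success probability $o(1)$.
\end{theorem}

To deduce Case~(i), note that $m\ge m^\ast$ gives $k\ge\lfloor\beta^\ast/\beta\rfloor+1>\beta^\ast/\beta$. Next, $m<m^\ast$ gives $k\le\lfloor\beta^\ast/\beta\rfloor$, which is less than $\beta^\ast/\beta$ unless this ratio is an integer. Finally, $m<m^\ast-2$ gives $k\le\beta^\ast/\beta-1$.

Appendix~\ref{ap:boundary} shows that exact recovery is not solvable when $k\beta=\beta^\ast$ either. So in Case~(i) it is solvable if and only if $m\ge m^\ast$, with no exceptional parameters.

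The structural result of \cite{Ye20} also follows quickly; see Appendix~\ref{ap:dist}. Write $\dist$ for Hamming distance, let $\dist(s,\pm Y):=\min(\dist(s,Y),\dist(s,-Y))$, and define
\[
g(\theta):=\frac{ae^{-2\theta}+be^{2\theta}-a-b}{2}+1 .
\]

\begin{theorem}[cf.\ Theorem 3 of \cite{Ye20}]\label{thm:dist}
Assume $\sqrt a-\sqrt b>\sqrt2$ and $\alpha>b\beta$, and let $\sigma$ be a sample. With probability $1-o(1)$, the distance $\dist(\sigma,\pm X)$ is $0$ if $\beta>\beta^\ast$, and is $\Theta(n^{g(\beta)})$ if $\beta<\beta^\ast$. If $\beta=\beta^\ast$, it is bounded in probability.
\end{theorem}

{\bf Conventions and two elementary facts.}
From now on $\sqrt a-\sqrt b>\sqrt2$ and $n$ is large. Constants do not depend on $n$, and $\I[\cdot]$ denotes an indicator. Except in Lemma~\ref{lm:twins}, we condition on $X$; by symmetry its value does not matter. The clusters are $V_\pm:=\{i:X_i=\pm1\}$.

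First, let $\theta_0:=\frac14\log\frac ab$. Since $g'(\theta)=be^{2\theta}-ae^{-2\theta}$, the function $g$ decreases strictly on $[0,\theta_0]$, from $g(0)=1$ to $g(\theta_0)=1-(\sqrt a-\sqrt b)^2/2<0$. Solving a quadratic equation in $e^{2\theta}$ shows that its zero in this interval is $\beta^\ast$.

Second, let $D_i:=X_i\sum_jA_{ij}X_j$ be the number of neighbors of $i$ in its own cluster minus the number in the other cluster. Uniformly for bounded $\theta$,
\begin{equation}\label{eq:mgf}
E\,e^{-2\theta D_i}
=\big(1+p(e^{-2\theta}-1)\big)^{n/2-1}\big(1+q(e^{2\theta}-1)\big)^{n/2}
=(1+o(1))\,n^{g(\theta)-1}.
\end{equation}

\section{Sketch of the proof}\label{sect:sketch}

The expectation of $H_G$ is largest at $\pm X$ when $\alpha>b\beta$, and at $\pm\one$ when $\alpha<b\beta$, where $\one$ is the all-one vector. A sample differs from one of the maximizers in at most $n^{1-c}$ places. In the second regime, $o(n^c)$ samples therefore give almost all vertices identical labels, and recovery fails.

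In the first regime, choose the sign of each sample so that it is close to $X$. A vertex has about $\log n$ neighbors, and at most a fraction $n^{-c}$ of all vertices are wrong. So each vertex should have $O(1)$ wrong neighbors, and edge deletion makes this rigorous. Given the graph and the other spins, vertex $i$ is then wrong with probability comparable to
\begin{equation}\label{eq:W}
W_i:=\min\big(1,e^{-2\beta_nD_i}\big).
\end{equation}

The number of vertices that are wrong in $k$ samples is thus governed by $\sum_iW_i^k$. If $k\beta>\beta^\ast$, this sum tends to $0$ by \eqref{eq:mgf}, and majority vote succeeds. If $k\beta<\beta^\ast$, it has order $n^{g(k\beta)}\to\infty$. Both clusters then contain many vertices that show one and the same pattern of $k$ minus signs and $m-k$ plus signs, and no algorithm can tell these vertices apart.

\section{Samples lie within distance $n^{1-c}$ of $\pm X$ or $\pm\one$}\label{sect:close}

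\begin{proposition}\label{prop:close}
Let $Y:=X$ if $\alpha>b\beta$, and $Y:=\one$ if $\alpha<b\beta$. There is a constant $c\in(0,1)$ such that a sample $\sigma$ satisfies
\[
P\big(\dist(\sigma,\pm Y)>n^{1-c}\big)\le 1/n .
\]
\end{proposition}

\begin{proof}
Fix $s\in\{\pm1\}^n$, and put $d:=\dist(s,\pm Y)$ and $\Delta:=H_G(s)-H_G(Y)$. We first bound $E\Delta$. Since $EA_{ij}=\frac{p+q}2+\frac{p-q}2X_iX_j$ for $i\ne j$,
\[
EH_G(s)=\frac{\log n}{4n}\Big(\beta_n(a-b)\langle s,X\rangle^2
+\big(\beta_n(a+b)-2\alpha\big)\langle s,\one\rangle^2\Big)+C_n,
\]
where $C_n$ does not depend on $s$. Let $Y'$ be the one of $X,\one$ that is not $Y$. Let $\lambda$ and $\lambda'$ be the coefficients of $\langle s,Y\rangle^2$ and $\langle s,Y'\rangle^2$ inside the large parentheses. The first coefficient in the display is positive, and the first minus the second is $2(\alpha-b\beta_n)$. So in both regimes $\lambda-\max(\lambda',0)\ge\eta$ for a constant $\eta>0$.

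Put $y:=|\langle s,Y\rangle|/n=1-2d/n$ and $y':=|\langle s,Y'\rangle|/n$. Both vectors $X\pm\one$ have $\ell_1$ norm $n$, so $y+y'\le1$. Hence
\[
\lambda y^2+\lambda'y'^2\le\lambda y+\max(\lambda',0)(1-y)\le\lambda-2\eta d/n .
\]
The left side equals $\lambda$ when $s=Y$. Therefore $E\Delta\le-\frac\eta2\,d\log n$.

Next, $\Delta-E\Delta$ is a sum of $d(n-d)$ independent terms $\pm2\beta_n(A_{ij}-EA_{ij})$, one for each pair with $s_is_j\ne Y_iY_j$. For $|u|\le1$ we have $Ee^{u(A_{ij}-EA_{ij})}\le e^{u^2p}$, because $e^x\le1+x+x^2$ on $[-1,1]$. Thus, for a sufficiently small constant $t\in(0,1)$ and some constant $c\in(0,1)$, both independent of $s$,
\[
Ee^{t\Delta}\le\exp\Big(\big(-\tfrac{\eta}{2}t+4a\beta_n^2t^2\big)d\log n\Big)\le n^{-2cd}.
\]
Since $Z_G\ge e^{H_G(Y)}$, we have
\[
\mu_G(s)\le\min(1,e^{\Delta})\le e^{t\Delta},
\]
and so $P(\sigma=s)\le n^{-2cd}$. For $d>n^{1-c}$, at most $2\binom nd\le2(en^c)^d$ vectors $s$ are at distance $d$ from $\pm Y$. The probability in the statement is therefore at most $\sum_{d>n^{1-c}}2(en^{-c})^d\le1/n$.
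\end{proof}

All our impossibility results come from one symmetry. Call $(i,j)$ a \emph{confusable pair} if $X_i=1$, $X_j=-1$, and $\sigma_i^{(\ell)}=\sigma_j^{(\ell)}$ for every $\ell\in[m]$. Let $Q$ be the number of confusable pairs.

\begin{lemma}\label{lm:twins}
For $n\ge6$, every algorithm has success probability at most $E\big[\frac1{1+Q}\big]$.
\end{lemma}

\begin{proof}
Condition on the samples. Let $x$ be any balanced vector, and let $Q(x)=Q(-x)$ be the value of $Q$ when $X=x$. The joint law of $X$ and the samples is invariant under permutations of the vertices, and transposing a confusable pair leaves the samples unchanged. So each of these $Q(x)$ transpositions takes $x$ to a vector with the same posterior probability and the same value of $Q$.

Together with $x$, this gives $1+Q(x)$ distinct vectors. No two of them are opposite, since any two differ in at most four places. Restricting the conditional expectation to these vectors and their negatives gives
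\[
E\big[\tfrac1{1+Q}\,\big|\,\text{samples}\big]\ge P(X=\pm x\mid\text{samples}).
\]
Maximize over $x$ and average over the samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Case (ii)]
Take $c$ from Proposition~\ref{prop:close} and let $m=o(n^c)$. With probability at least $1-m/n=1-o(1)$, each sample is constant outside a set of at most $n^{1-c}$ vertices. The union of these sets has $o(n)$ elements, and every pair in $V_+\times V_-$ that avoids it is confusable. Thus $Q\to\infty$ in probability, and Lemma~\ref{lm:twins} applies.
\end{proof}

\section{Each vertex has $O(1)$ wrong neighbors when $\alpha>b\beta$}\label{sect:local}

In all remaining proofs, $\alpha>b\beta$. For a sample $\sigma$, define the \emph{oriented sample} $\tau$ to be $\sigma$ if $\langle\sigma,X\rangle\ge0$, and $-\sigma$ otherwise. Its law $\nu_G(s)$ given $G$ equals $2\mu_G(s)$, $\mu_G(s)$ or $0$ according as $\langle s,X\rangle$ is positive, zero or negative. The oriented samples $\tau^{(1)},\dots,\tau^{(m)}$ are independent given $G$.

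Let $\cN_i$ be the set of neighbors of $i$, and let $S_i(s):=\{j\ne i:s_j\ne X_j\}$. With $c$ from Proposition~\ref{prop:close}, define the constants $K:=e^{2\beta+1}$ and $z:=(2aK+2)/c$. Say that $s$ is \emph{good at $i$} if
\[
|S_i(s)|\le n^{1-c}\qquad\text{and}\qquad|S_i(s)\cap\cN_i|\le z .
\]
This property depends only on $G$ and $s_{-i}:=(s_j)_{j\ne i}$.

\begin{proposition}\label{prop:good}
With probability $1-o(1)$, $\tau$ is good at every vertex.
\end{proposition}

\begin{proof}
Fix $i$, and let $G'$ be $G$ with all edges at $i$ deleted. Then $|H_G(s)-H_{G'}(s)|\le\beta_n|\cN_i|$ for every $s$. So each Boltzmann weight, and hence also the normalizing constant, changes by a factor of at most $e^{\beta_n|\cN_i|}$. This gives
\[
\nu_G(s)\le K^{|\cN_i|}\,\nu_{G'}(s)\qquad\text{for all }s .
\]
For a deterministic set $S$ with $|S|\le n^{1-c}$, independence of the edges at $i$ gives
\begin{align*}
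E\Big[K^{|\cN_i|}\,\I[|S\cap\cN_i|>z]\Big]
&\le n^{-cz}\,E\Big[K^{|\cN_i|}\,n^{c|S\cap\cN_i|}\Big]\\
&\le n^{-cz}(1+pK)^n(1+pKn^c)^{|S|}\le n^{2aK-cz}=n^{-2}.
\end{align*}
Since $G'$ is independent of $\cN_i$, the two displays yield
\[
P\big(|S_i(\tau)|\le n^{1-c},\ |S_i(\tau)\cap\cN_i|>z\big)
\le\sum_{s}E[\nu_{G'}(s)]\cdot n^{-2}=n^{-2}.
\]
Sum over $i$, and add the probability that $\dist(\tau,X)>n^{1-c}$, which is at most $1/n$ by Proposition~\ref{prop:close}.
\end{proof}

\begin{corollary}\label{cor:local}
Let $W_i$ be as in \eqref{eq:W}. There is a constant $\kappa\ge1$ such that, whenever $\tau$ is good at $i$,
\[
\kappa^{-1}W_i\le P(\tau_i\ne X_i\mid G,\tau_{-i})\le\kappa W_i .
\]
If also $D_i\ge0$, then $P(\tau_i=X_i\mid G,\tau_{-i})\ge\kappa^{-1}$.
\end{corollary}

\begin{proof}
Both completions of $\tau_{-i}$ have positive inner product with $X$, so $\nu_G=2\mu_G$ on both. Hence
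\[
P(\tau_i\ne X_i\mid G,\tau_{-i})=\frac1{1+e^{2h}},
\qquad\text{where } h:=X_i\sum_{j\ne i}(\beta_nA_{ij}-\gamma)\tau_j .
\]
Since $\tau$ is good at $i$ and $X$ is balanced, $|h-\beta_nD_i|\le2\beta_nz+\gamma(2n^{1-c}+1)\le C$ for a constant $C$. Also, $1/(1+e^{2h})$ lies between $\frac12\min(1,e^{-2h})$ and $\min(1,e^{-2h})$. Both claims follow with $\kappa:=2e^{2C}$.
\end{proof}

\section{Majority vote succeeds when $\lfloor\frac{m+1}2\rfloor\beta>\beta^\ast$}\label{sect:direct}

We use the algorithm of \cite{Ye20}. Negate every sample that has negative inner product with $\sigma^{(1)}$. Then output the majority label at each vertex, breaking ties arbitrarily. This uses no parameters and takes $O(mn)=O(n)$ time.

\begin{proof}[Proof of Theorem~\ref{thm:k} for $k\beta>\beta^\ast$]
By Proposition~\ref{prop:good}, with probability $1-o(1)$ all oriented samples are good at every vertex. They are then all within distance $o(n)$ of $X$, so the first step of the algorithm produces $\tau^{(1)},\dots,\tau^{(m)}$ up to one common sign. Since $k-1<m/2$, the output is $\pm X$ unless some vertex is wrong in at least $k$ oriented samples.

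By Corollary~\ref{cor:local}, $P(\tau\text{ is good at }i,\ \tau_i\ne X_i\mid G)\le\kappa W_i$. The samples are independent given $G$, so the failure probability is at most
\[
o(1)+\binom mk\kappa^k\sum_{i=1}^nE\,W_i^k .
\]
Let $\theta:=\min(k\beta,\theta_0)$. Then $\beta^\ast<\theta\le\theta_0$, so $g(\theta)<0$. Since $\theta\le k\beta_n$, we have $W_i^k\le e^{-2\theta D_i}$ for either sign of $D_i$. By \eqref{eq:mgf}, the sum is $O(n^{g(\theta)})=o(1)$.
\end{proof}

\section{Every algorithm fails when $\lfloor\frac{m+1}2\rfloor\beta<\beta^\ast$}\label{sect:converse}

We need one fact about the graph and one about sums of indicators.

\begin{lemma}\label{lm:weights}
With probability $1-o(1)$, $D_i>0$ for all $i$. Moreover, if $k\ge1$ satisfies $k\beta\le\beta^\ast$ and $V$ is either cluster, then $n^{-g(k\beta)}\sum_{i\in V}W_i^k\to\frac12$ in probability.
\end{lemma}

\begin{proof}
The first claim holds because $\sum_iP(D_i\le0)\le\sum_iEe^{-2\theta_0D_i}=O(n^{g(\theta_0)})=o(1)$.

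For the second, put $U_i:=W_i^k$ and fix $\theta$ with $k\beta<\theta<\min(2k\beta,\theta_0)$. Then $g(\theta)<g(k\beta)$ and $g(k\beta)\ge0$. For large $n$ we have $k\beta_n<\theta<2k\beta_n$. Checking each sign of $D_i$ gives
\[
e^{-2k\beta_nD_i}-e^{-2\theta D_i}\le U_i\le e^{-2k\beta_nD_i},
\qquad U_i^2\le e^{-2\theta D_i}.
\]
As $(\beta_n-\beta)\log n\to0$, it follows from \eqref{eq:mgf} that
\[
M:=\sum_{i\in V}EU_i=\big(\tfrac12+o(1)\big)n^{g(k\beta)},
\qquad \sum_{i\in V}EU_i^2=O(n^{g(\theta)})=o(M^2).
\]
For distinct $i,j\in V$, let $U_i',U_j'$ be the values of $U_i,U_j$ when $A_{ij}$ is set to $0$. The variables $U_i',U_j',A_{ij}$ are independent. Removing an edge inside a cluster can only increase $U_i$, so $(1-A_{ij})U_i'\le U_i\le U_i'$, and likewise for $j$. Therefore
\[
E[U_iU_j]\le EU_i'\,EU_j'\le(1-p)^{-2}\,EU_i\,EU_j .
\]
Thus $\Var(\sum_{i\in V}U_i)=o(M^2)$, and Chebyshev's inequality finishes the proof.
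\end{proof}

\begin{lemma}\label{lm:count}
Let $T=\sum_i\xi_i$ be a finite sum of indicators. For each $i$, let $\cF_i$ be a $\sigma$-field for which $T-\xi_i$ is measurable. Put $r_i:=P(\xi_i=1\mid\cF_i)$ and $R:=\sum_ir_i$. Then, for every $\rho>0$ and every integer $t\ge0$,
\[
P(T\le t)\le P(R<\rho)+\frac{t+1}{\rho}\,P(1\le T\le t+1).
\]
\end{lemma}

\begin{proof}
We have
\begin{align*}
\rho\,P(T\le t,\ R\ge\rho)&\le\sum_iE\big[r_i\,\I[T-\xi_i\le t]\big]\\
&=\sum_iE\big[\xi_i\,\I[T-\xi_i\le t]\big]=E\big[T\,\I[T\le t+1]\big],
\end{align*}
and the last expression is at most $(t+1)P(1\le T\le t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k} for $k\beta<\beta^\ast$]
Fix $v\in\{\pm1\}^m$ with exactly $k$ entries equal to $-1$, and put
\[
\xi_i:=\I\big[(\tau_i^{(1)},\dots,\tau_i^{(m)})=v\big],\qquad T_\pm:=\sum_{i\in V_\pm}\xi_i .
\]
Two vertices that agree in an oriented sample also agree in the original one, so $Q\ge T_+T_-$.

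Let $\cF_i$ be generated by $G$ and $\tau_{-i}^{(1)},\dots,\tau_{-i}^{(m)}$, and let $r_i:=P(\xi_i=1\mid\cF_i)$. Given $\cF_i$, the $m$ labels of vertex $i$ are independent. The event $\xi_i=1$ requires $u$ specified labels to be wrong and the others to be right, where $u=k$ on $V_+$ and $u=m-k\le k$ on $V_-$. If all oriented samples are good at $i$ and $D_i\ge0$, Corollary~\ref{cor:local} therefore gives $r_i\ge\kappa^{-m}W_i^u\ge\kappa^{-m}W_i^k$. By Proposition~\ref{prop:good} and Lemma~\ref{lm:weights}, each cluster $V$ satisfies
\begin{equation}\label{eq:R}
P\Big(\sum_{i\in V}r_i<\rho\Big)=o(1),
\qquad\text{where }\rho:=\tfrac13\kappa^{-m}n^{g(k\beta)} .
\end{equation}

Since $k\beta<\beta^\ast$, we have $\rho\to\infty$. By Lemma~\ref{lm:count}, $P(T_\pm\le t)\le o(1)+(t+1)/\rho\to0$ for every fixed $t$. Hence $Q\to\infty$ in probability, and by Lemma~\ref{lm:twins} every algorithm has success probability $o(1)$.
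\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:k} are now proved.

\section{Future directions}\label{sect:future}

When $\alpha<b\beta$, Theorem~\ref{thm:main} shows that at least a power of $n$ samples are needed. We have not optimized the exponent $c$, and the true sample complexity, asked for in \cite{Ye20}, is not determined here. The case $\alpha=b\beta$ is covered neither by \cite{Ye20} nor by this paper. There the gap $\eta$ in Proposition~\ref{prop:close} vanishes in the limit, so lower-order terms decide between $\pm X$ and $\pm\one$.

\appendices

\section{Exact recovery is not solvable when $\lfloor\frac{m+1}2\rfloor\beta=\beta^\ast$}\label{ap:boundary}

\begin{proposition}
If $\alpha>b\beta$ and $k\beta=\beta^\ast$, then for large $n$ the success probability of every algorithm is bounded away from $1$.
\end{proposition}

\begin{proof}
Keep the notation of Section~\ref{sect:converse}. The proof of \eqref{eq:R} used only $k\beta\le\beta^\ast$, and now $\rho$ is a positive constant. Put $\delta:=\rho/(1+\rho)$. Lemma~\ref{lm:count} with $t=0$ gives
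\[
P(T_-=0)\le o(1)+\rho^{-1}P(T_-\ge1),
\]
so $P(T_-\ge1)\ge\delta-o(1)$.

The event $\{T_-\ge1\}$ belongs to $\cF_i$ for every $i\in V_+$, so conditioning on it leaves these $r_i$ unchanged. The estimate \eqref{eq:R} also survives the conditioning, since the event has probability bounded away from $0$. The same argument thus gives $P(T_+\ge1\mid T_-\ge1)\ge\delta-o(1)$. Hence $P(Q\ge1)\ge\delta^2-o(1)$, and Lemma~\ref{lm:twins} bounds the success probability by $1-\delta^2/2+o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dist}}\label{ap:dist}

For $\beta>\beta^\ast$, apply Section~\ref{sect:direct} with $m=1$, where the algorithm returns the sample itself.

Now let $\beta\le\beta^\ast$ and $w:=n^{g(\beta)}$. Put $\xi_i:=\I[\tau_i\ne X_i]$, so that $T:=\sum_i\xi_i=\dist(\sigma,\pm X)$. Let $\cF_i$ be generated by $G$ and $\tau_{-i}$, and let $r_i:=P(\xi_i=1\mid\cF_i)$. Let $\cE_i\in\cF_i$ be the event that $\tau$ is good at $i$ and $w/2\le\sum_jW_j\le2w$.

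By Proposition~\ref{prop:good} and Lemma~\ref{lm:weights} with $k=1$, the events $\cE_i$ hold simultaneously with probability $1-\epsilon$, where $\epsilon=o(1)$. By Corollary~\ref{cor:local}, $\sum_ir_i\ge w/(2\kappa)$ when they all hold, and $\sum_ir_i\I[\cE_i]\le2\kappa w$ always. The first bound and Lemma~\ref{lm:count} give, for every integer $t\ge0$,
\begin{equation}\label{eq:low}
P(T\le t)\le\epsilon+\frac{2\kappa(t+1)}{w}\,P(T\le t+1).
\end{equation}
The second bound gives
\begin{align*}
(t+1)\big(P(T\ge t+1)-\epsilon\big)
&\le\sum_iE\big[\xi_i\,\I[\cE_i]\,\I[T-\xi_i\ge t]\big]\\
&=\sum_iE\big[r_i\,\I[\cE_i]\,\I[T-\xi_i\ge t]\big]\le2\kappa w\,P(T\ge t),
\end{align*}
that is,
\begin{equation}\label{eq:up}
P(T\ge t+1)\le\epsilon+\frac{2\kappa w}{t+1}\,P(T\ge t).
\end{equation}

If $\beta=\beta^\ast$, then $w=1$, and \eqref{eq:up} shows that $T$ is bounded in probability.

If $\beta<\beta^\ast$, then $w\to\infty$. Put $t_1:=\lfloor w/(8\kappa)\rfloor$ and $t_2:=\lceil4\kappa w\rceil$. The coefficient in \eqref{eq:low} is at most $\frac12$ for $t<2t_1$, and the one in \eqref{eq:up} is at most $\frac12$ for $t\ge t_2$. Iterating the two inequalities gives
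\[
P(T\le t_1)\le2\epsilon+2^{-t_1}=o(1),\qquad P(T\ge2t_2)\le2\epsilon+2^{-t_2}=o(1).
\]
Hence $T=\Theta(w)$ with probability $1-o(1)$. \hfill$\square$

\end{document}
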